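\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\kk}{\kappa}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of Asymptotic Normality for Receiver Operating
Characteristic Analysis under the Box--Cox Density Ratio Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accuracy of a continuous biomarker often has to be assessed against a
reference standard that misclassifies some subjects. For this problem,
Chang, Liu, Tian and Li (2026) introduced a Box--Cox density ratio model and
showed that the empirical likelihood estimators of the receiver operating
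characteristic curve, the area under it, Youden's index, and the sensitivity
and specificity at the Youden-optimal cutoff are asymptotically normal. We
give a short, self-contained proof. The fitted distributions reweight the
pooled sample by bounded monotone functions. As a result, all five limits
follow from one lemma on integrals of random monotone functions, and all five
variances from one formula. No Bahadur representation or functional delta
method is used. The proof applies to the global maximizer of the empirical
likelihood, and it assumes no moment condition, no compactness of the
parameter space and no nonsingularity of the information matrix.
\end{abstract}

\section{Introduction}\label{sec1}

A receiver operating characteristic (ROC) curve describes how well a
biomarker $T$ separates diseased subjects ($D=1$) from healthy ones ($D=0$)
\citep{pepe}. With $F_j$ the cumulative distribution function (cdf) of $T$
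given $D=j$, the curve is
\[
\mathrm{ROC}(s)=1-F_1\{F_0^{-1}(1-s)\},\qquad 0<s<1 .
\]
It is usually summarized by the area under it (AUC), by Youden's index $J$,
and by the sensitivity $\eta$ and specificity $\tau$ at the cutoff that
attains $J$.

When subjects are sampled according to an imperfect label $R$ instead of $D$,
each sample comes from a mixture of $F_0$ and $F_1$. For known mixing
proportions, \citet{sun24} estimated the curve by inverting the mixtures, and
\citet{sun25} fitted the log-density ratio by splines. \citet{chang} proposed
the Box--Cox density ratio model (BC-DRM)
\begin{equation}\label{model}
dF_1(t)=\exp\{\alpha+\beta B(t;\kk)\}\,dF_0(t),\qquad
B(t;\kk)=\int_0^{\log t}e^{\kk y}\,dy ,
\end{equation}
with $F_0$ unspecified. The integral equals $(t^\kk-1)/\kk$ for $\kk\ne0$ and
$\log t$ for $\kk=0$. Their main result, Theorem~1, states that the empirical
likelihood (EL) estimators of $\mathrm{ROC}(s)$, AUC, $J$, $\eta$ and $\tau$
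are asymptotically normal.

Even with a gold standard and a fixed transformation, these limits have been
obtained by separate arguments. \citet{qz} treated the ROC curve and the AUC.
\citet{chenliu} treated quantiles through a Bahadur representation.
\citet{yuan} treated $J$, assuming two continuous derivatives of the cdfs near
the cutoff and building on earlier limit theorems for the model.
\citet{liu} treated $(\eta,\tau)$ by empirical process methods, because the
estimated cutoff appears inside an indicator. Model \eqref{model} with
contaminated samples adds two difficulties: the log-density ratio is nonlinear
in the parameter, and the EL multiplier is random.

This paper gives one argument for the whole theorem. The simplifications are
the following.
\begin{itemize}
\item[(i)] We prove a single limit result, for integrals of \emph{random}
monotone functions against the fitted cdfs (Lemma~\ref{lem2}). An estimated
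quantile, an estimated cutoff and the integrand of the AUC are all covered, so
each part of the theorem takes a few lines. Weak convergence of the fitted
cdfs, expansions of quantiles and U-statistics are not needed.

\item[(ii)] The influence function is a regression residual that has mean zero
in each sample. Its second moment gives all five variances, with no sandwich
matrix to compute.

\item[(iii)] Boundedness and monotonicity of the weights give consistency of
the global maximizer, and the inequality
$|\partial_\kk^lB|\le l!\,|B|^{l+1}$ removes the need for moment assumptions.
\end{itemize}

Several ingredients are borrowed. The dual form of the EL and the regression
correction for a moment constraint are standard \citep{ql,owen}; for
exponential tilt mixtures see \citet{qin99}, \citet{zou} and \citet{tan}. The
conditional likelihood of the labels appears in \citet{zou} and
\citet{sun25}, and the latter also write $F_0$ and $F_1$ as reweightings of the
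pooled distribution. Consistency through the Hellinger distance follows
\citet{geer}. The handling of random functions follows
\citet[Chapter~19]{vdv}. That the slope of an ROC curve is the density ratio is
classical \citep{pepe}.

\citet{chang} place their proof and regularity conditions in a supplement that
was not available to us. We therefore cannot compare the two proofs line by
line. We use none of their results, and we work under the weak
Conditions C1--C4 stated below.

Section~\ref{sec2} describes the model and the estimators.
Section~\ref{sec3} states the theorem with explicit variances.
Section~\ref{sec4} contains all proofs, and Section~\ref{sec5} discusses the
scope of the argument.

\section{Problem setup and estimation}\label{sec2}

\subsection{Problem setup and identifiability}

Let $T>0$, $\pi_0=\Pr(D=0\mid R=0)$ and $\pi_1=\Pr(D=1\mid R=1)$. The two
assumptions of \citet{chang} are:
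\begin{enumerate}
\item[A1.] Given $D$, the variables $T$ and $R$ are independent.
\item[A2.] The values $\pi_0,\pi_1$ are known, and $\pi_0+\pi_1>1$.
\end{enumerate}
Put $a_0=1-\pi_0$ and $a_1=\pi_1$, so that $0\le a_0<a_1\le1$. The data are two
independent random samples. Sample $k\in\{0,1\}$ has size $n_k$ and cdf
\[
F_k^*=(1-a_k)F_0+a_kF_1 .
\]
We pool them as $(T_i,R_i)$, $i=1,\ldots,n=n_0+n_1$, where $R_i$ is the
nonrandom sample label.

For $\theta=(\alpha,\beta,\kk)^\top$ write
$g_\theta=\alpha+\beta B(\cdot\,;\kk)$ and $r_\theta=e^{g_\theta}$. Model
\eqref{model} holds at $\theta_0=(\alpha_0,\beta_0,\kk_0)^\top$. A dot denotes
the gradient in $\theta$, and a function written without its parameter is
evaluated at the true value. Throughout we assume:
\begin{enumerate}
\item[C1.] $n_k/n\to\rho_k\in(0,1)$ for $k=0,1$.
\item[C2.] $F_0$ is continuous and $\beta_0\neq0$.
\end{enumerate}
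We need identifiability in the following global and local forms.

\begin{proposition}\label{prop1}
\textnormal{(a)} If $g_{\theta_l}(t)\to g(t)$ as $l\to\infty$ at three distinct
points $t$, then $\theta_l\to\theta_0$.
\textnormal{(b)} For every nonzero $\gamma\in\mathbb R^3$, the function
$\gamma^\top\dot g$ has at most two zeros.
\end{proposition}

The proof is in Section~\ref{sec41}.

\subsection{Empirical likelihood estimation}

The maximum EL estimator (MELE) $(\wh\theta,\wh p)$ maximizes
\[
\ell(\theta,p)=\sum_{i=1}^n\log p_i
+\sum_{i=1}^n\log\{1-a_{R_i}+a_{R_i}r_\theta(T_i)\}
\]
over all feasible pairs, meaning that $\theta\in\mathbb R^3$, $p_i>0$ and
$\sum_ip_i=\sum_ip_ir_\theta(T_i)=1$. With $\one_t$ the indicator of $(0,t]$,
the fitted cdfs are
\[
\wh F_j(t)=\sum_{i=1}^n\wh p_i\,r_{\wh\theta}(T_i)^j\,\one_t(T_i),
\qquad j=0,1 .
\]

For $\xi=(\theta,\lambda)$ with $0<\lambda<1$, define
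\[
w_{j,\xi}=\frac{r_\theta^{\,j}}{1-\lambda+\lambda r_\theta},\qquad
z_\xi=w_{1,\xi}-w_{0,\xi},\qquad
f_\xi(t,k)=(1-a_k)w_{0,\xi}(t)+a_kw_{1,\xi}(t).
\]
These functions are monotone in $t$, and they are bounded by
$\max\{1/\lambda,1/(1-\lambda)\}$ whatever the value of $\theta$. At every $\xi$,
\begin{equation}\label{alg}
\begin{gathered}
w_j=1+(j-\lambda)z,\qquad f=1+(a_k-\lambda)z,\qquad \dot z=w_0w_1\dot g,\\
\partial_\lambda w_j=-zw_j,\qquad \partial_\lambda z=-z^2,\qquad
\partial_\lambda\log f=-z .
\end{gathered}
\end{equation}

Let $P$ be the law under which $R=k$ with probability $\rho_k$ and then
$T\sim F_k^*$. We write $P\phi$ for the expectation of $\phi(T,R)$ and
$\Pn\phi=n^{-1}\sum_i\phi(T_i,R_i)$. Put $\lambda_0=\rho_0a_0+\rho_1a_1\in(a_0,a_1)$,
and take $\xi_0=(\theta_0,\lambda_0)$ as the true value of $\xi$. Under $P$ the
cdf of $T$ is $H=(1-\lambda_0)F_0+\lambda_0F_1$, and
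\begin{equation}\label{key}
dF_j=w_j\,dH,\qquad dF_k^*=f(\cdot,k)\,dH,\qquad
\sum_{k}\rho_kf_{\theta,\lambda_0}(t,k)=1\quad\text{for all }\theta,t .
\end{equation}
Finally, let $L_n(\xi)=\Pn\log f_\xi$, and let $\nabla$ be the gradient in $\xi$.

\begin{proposition}\label{prop2}
With probability tending to one the MELE exists, and every MELE satisfies
\[
n\wh p_i=w_{0,\wh\xi}(T_i),\qquad \nabla L_n(\wh\xi)=0,
\]
for some $\wh\xi=(\wh\theta,\wh\lambda)$. Moreover, $\wh\xi\to\xi_0$ in
probability.
\end{proposition}

The proof is in Section~\ref{sec42}. The proposition says that $\wh F_j$ is the
pooled empirical distribution reweighted by $w_{j,\wh\xi}$, just as $F_j$ is $H$
reweighted by $w_j$.

\subsection{Estimation of the ROC curve and summary measures}

The function $r$ is continuous and strictly monotone, and $\int(r-1)\,dF_0=0$.
Hence $r(c_0)=1$ for exactly one $c_0$, and $0<F_0(c_0)<1$. When larger values
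indicate disease ($\beta_0>0$), this point is the Youden-optimal cutoff. The
targets are the true curve $\mathrm{ROC}_0(s)$ and
\[
\mathrm{AUC}_0=\int F_0\,dF_1,\quad J_0=F_0(c_0)-F_1(c_0),\quad
\eta_0=1-F_1(c_0),\quad\tau_0=F_0(c_0).
\]
Their estimators replace $F_j$ by $\wh F_j$ and $c_0$ by the root $\wh c$ of
$g_{\wh\theta}$. As usual, $\wh F_0^{-1}(y)=\inf\{t:\wh F_0(t)\ge y\}$.

\section{Asymptotic properties}\label{sec3}

Some parts of the theorem need one local condition on $F_0$.
\begin{enumerate}
\item[C3.] (For part (i).) The equation $F_0(t)=1-s$ has only one solution
$t_s$.
\item[C4.] (For parts (iv) and (v).) $F_0$ is differentiable at $c_0$.
\end{enumerate}
Without C3 the true curve has a corner at $s$. The derivative in C4 enters the
variances, through
\[
\gamma_0=-\frac{F_0'(c_0)}{\beta_0c_0^{\kk_0-1}}\,\dot g(c_0).
\]
Define
\[
S=\dot f/f=(a_R-\lambda_0)\,w_0w_1\dot g/f,\qquad
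\cI=P(SS^\top),\qquad b=P\dot z .
\]
These expectations are finite by Lemma~\ref{lem1} below. The matrix $\cI$ is
positive definite by Proposition~\ref{prop1}(b), because $H$ is continuous. For
bounded functions $\phi_0,\phi_1$ of $t$ and $\gamma\in\mathbb R^3$, put
\[
h=\phi_0w_0+\phi_1w_1-P(\phi_0w_0+\phi_1w_1),\qquad
m=\gamma+P(\phi_0\dot w_0+\phi_1\dot w_1),
\]
\begin{equation}\label{V}
V(\phi_0,\phi_1,\gamma)=Ph^2+m^\top\cI^{-1}m
-\frac{\{P(hz)+m^\top\cI^{-1}b\}^2}{Pz^2+b^\top\cI^{-1}b}.
\end{equation}

\begin{theorem}\label{thm}
Assume A1, A2, C1 and C2, together with C3 for \textnormal{(i)} and C4 for
\textnormal{(iv)} and \textnormal{(v)}. Then, in distribution,
\begin{enumerate}
\item[(i)] $\sqrt n\{\wh{\mathrm{ROC}}(s)-\mathrm{ROC}_0(s)\}\to
N\bigl(0,V(r(t_s)\one_{t_s},-\one_{t_s},0)\bigr)$ for fixed $s\in(0,1)$;
\item[(ii)] $\sqrt n(\wh{\mathrm{AUC}}-\mathrm{AUC}_0)\to
N\bigl(0,V(-F_1,F_0,0)\bigr)$;
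\item[(iii)] $\sqrt n(\wh J-J_0)\to N\bigl(0,V(\one_{c_0},-\one_{c_0},0)\bigr)$;
\item[(iv)] $\sqrt n(\wh\eta-\eta_0)\to N\bigl(0,V(0,-\one_{c_0},-\gamma_0)\bigr)$;
\item[(v)] $\sqrt n(\wh\tau-\tau_0)\to N\bigl(0,V(\one_{c_0},0,\gamma_0)\bigr)$.
\end{enumerate}
All five variances are positive.
\end{theorem}

Parts (i)--(v) are the five conclusions of Theorem~1 of \citet{chang}. Parts
(i)--(iii) do not require $F_0$ to have a density. The boundary cases $\pi_0=1$
and $\pi_1=1$ are included; the first occurs in their malaria application. By
Proposition~\ref{prop2}, the theorem also holds if $\theta$ is restricted to any
set that has $\theta_0$ in its interior.

\section{Proofs}\label{sec4}

Let $\bar P_n$ be the law $P$ with $n_k/n$ in place of $\rho_k$, and put
$\Gn=\sqrt n(\Pn-\bar P_n)$. The letter $C$ denotes a constant that may change
from line to line.

Besides the law of large numbers and the central limit theorem, we use one
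textbook fact. The class $\mathcal V_K$ of functions of $t$ whose supremum norm
and total variation are at most $K$ is Donsker for every distribution
\citep[Example~19.11 and Lemma~19.24]{vdv}. Applied to each sample, it gives:
\begin{enumerate}
\item[E1.] $\Pn\phi-P\phi=o_p(1)$, uniformly over $\phi$ with
$\phi(\cdot,0),\phi(\cdot,1)\in\mathcal V_K$.
\item[E2.] If $\phi\in\mathcal V_K$, if a random function $\wh\phi$ lies in
$\mathcal V_K$ with probability tending to one, and if
$P(\wh\phi-\phi)^2=o_p(1)$, then $\Gn\wh\phi=\Gn\phi+o_p(1)$.
\end{enumerate}
A product of two bounded monotone functions lies in $\mathcal V_K$, with $K$
depending only on the bounds.

\subsection{Properties of the Box--Cox family}\label{sec41}

\begin{proof}[Proof of Proposition~\ref{prop1}]
(a) Call the points $t_1<t_2<t_3$. For large $l$ we have $\beta_l\ne0$. For
$\beta\neq0$,
\[
\frac{g_\theta(t_3)-g_\theta(t_2)}{g_\theta(t_2)-g_\theta(t_1)}
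=\int_0^{\log(t_3/t_2)}e^{\kk y}\,dy\Big/\int_{\log(t_1/t_2)}^0e^{\kk y}\,dy ,
\]
which is strictly increasing in $\kk$. Hence $\kk_l\to\kk_0$. Then
$\beta_l\to\beta_0$ and $\alpha_l\to\alpha_0$.

(b) The derivative of $\gamma^\top\dot g$ in $x=\log t$ is
$(\gamma_2+\gamma_3\beta_0x)e^{\kk_0x}$. Either it has at most one zero, and
Rolle's theorem applies, or $\gamma^\top\dot g$ is a nonzero constant.
\end{proof}

\begin{lemma}\label{lem1}
There are a ball $N$ about $\xi_0$ and a function $M(t,k)$ with $PM<\infty$ such
that, for all $\xi\in N$, $t$ and $k$,
\[
\|\nabla w_{j,\xi}\|+\|\nabla^2w_{j,\xi}\|\le C,\qquad
\|\nabla\log f_\xi\|^2+\|\nabla^2\log f_\xi\|\le M .
\]
\end{lemma}

\begin{proof}
Write $|B|^{l+1}$ as an integral over a cube of side $|\log t|$, and keep only
the simplex on which the coordinates sum to at most $|\log t|$ in absolute
value. This gives
\[
|B|^{l+1}\ge\frac1{l!}\Bigl|\int_0^{\log t}y^le^{\kk y}\,dy\Bigr|
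=\frac{|\partial_\kk^lB|}{l!}.
\]
Since $\beta$ stays away from zero on a small ball $N$, it follows that
$\|\dot g_\theta\|^2+\|\ddot g_\theta\|\le C(1+g_\theta^4)$. Regard $w_j$ as a
function of two real variables $(g,\lambda)$. Its partial derivatives of orders
one and two are bounded, and those involving $g$ are $O(e^{-|g|})$. The chain
rule gives the first bound. If $0<a_k<1$, then
$f_\xi(\cdot,k)\ge\min(a_k,1-a_k)$, so $M(\cdot,k)$ can be taken constant.

Suppose $a_0=0$. Then $\log f_\xi(\cdot,0)=-\log(1-\lambda+\lambda e^g)$. Its
partial derivatives of orders one and two are bounded, and those involving $g$
are $O(e^g)$. The second quantity in the lemma is therefore at most
$C\{1+(g_\theta)_+^4\}$, where $(\cdot)_+$ is the positive part. We claim that
$(g_\theta)_+^4\le C(1+r)$ if $N$ has a small enough radius $\epsilon$. Then
$M(\cdot,0)=C(1+r)$ works, since it is integrable under $F_0^*=F_0$.

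Because $B(1/t;\kk)=-B(t;-\kk)$, it suffices to prove the claim for
$\beta_0>0$. For $t\le1$ we have $g_\theta\le\alpha$. For $t>1$ we have
$0<B(t;\kk)^4\le B(t;\kk_0+\epsilon)^4$. If $\kk_0<0$, this bound is $O(1)$. If
$\kk_0=0$, it is $O(t^{4\epsilon})$, while $r=e^{\alpha_0}t^{\beta_0}$. If
$\kk_0>0$, it grows like a power of $t$, while $r$ grows faster than every
power. The claim follows.

The case $a_1=1$ is the same with $(-g,1-\lambda)$ in place of $(g,\lambda)$ and
$M(\cdot,1)=C(1+1/r)$.
\end{proof}

\subsection{Consistency of the MELE}\label{sec42}

\begin{proof}[Proof of Proposition~\ref{prop2}]
Put $\bar\ell=\ell/n+\log n$. For feasible $(\theta,p)$ and any
$\lambda\in(0,1)$, the numbers $np_i/w_{0,\xi}(T_i)$ have average one. By
Jensen's inequality,
\begin{equation}\label{dual}
\bar\ell(\theta,p)=L_n(\theta,\lambda)
+\frac1n\sum_{i=1}^n\log\frac{np_i}{w_{0,\xi}(T_i)}\le L_n(\theta,\lambda),
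\end{equation}
with equality exactly when $np_i=w_{0,\xi}(T_i)$ for all $i$. By \eqref{alg},
these masses are feasible exactly when $\Pn z_\xi=0$.

\emph{Near $\theta_0$.} Fix a small $\epsilon>0$. The function
$\lambda\mapsto Pz_{\theta_0,\lambda}$ is strictly decreasing, and it vanishes
at $\lambda_0$ by \eqref{key}. By Lemma~\ref{lem1}, $z_\xi$ is Lipschitz in
$\xi\in N$ uniformly in $t$. The law of large numbers thus gives a closed ball
$U$ about $\theta_0$, of radius at most $\epsilon$, such that with probability
tending to one
\[
\Pn z_{\theta,\lambda_0-\epsilon}>0>\Pn z_{\theta,\lambda_0+\epsilon}
\qquad\text{for all }\theta\in U .
\]
On this event $\partial_\lambda\Pn z_\xi=-\Pn z_\xi^2<0$. So $\Pn z_\xi=0$ has a
unique root $\lambda(\theta)$, which is smooth in $\theta\in U$ and lies within
$\epsilon$ of $\lambda_0$. By \eqref{dual},
$\max_p\bar\ell(\theta,p)=L_n\{\theta,\lambda(\theta)\}$ on $U$. Since
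$\epsilon$ is arbitrary and $\partial_\lambda L_n$ is bounded near $\lambda_0$,
this maximum at $\theta=\theta_0$ is $L_n(\xi_0)+o_p(1)$.

\emph{Away from $\theta_0$.} Write $f_\theta=f_{\theta,\lambda_0}$. By
\eqref{key}, $P(f_\theta/f)=P(1/f)=1$. Using \eqref{dual} and
$\log x\le2(\sqrt x-1)$, we obtain for every feasible $(\theta,p)$
\[
\bar\ell(\theta,p)-L_n(\xi_0)\le2\bigl(\Pn\sqrt{f_\theta/f}-1\bigr)
=-\Delta(\theta)+o_p(1),
\]
where
$\Delta(\theta)=\sum_k\rho_k\int\{\sqrt{f_\theta(t,k)}-\sqrt{f(t,k)}\}^2\,dH(t)$.
The $o_p(1)$ term is uniform over $\theta\in\mathbb R^3$. Indeed, E1 applies to
$\sqrt{f_\theta}\,\min(f^{-1/2},K)$, and the truncation error is at most
$C(\Pn+P)(1/f)/K$, with $K$ arbitrary.

If $\Delta(\theta_l)\to0$, then $f_{\theta_l}(\cdot,1)\to f(\cdot,1)$ $H$-almost
everywhere along a subsequence. As $f_\theta(\cdot,1)$ is a strictly increasing
function of $g_\theta$, Proposition~\ref{prop1}(a) gives $\theta_l\to\theta_0$
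along that subsequence. Hence $\Delta$ is bounded away from zero outside the
interior of $U$.

With probability tending to one, the maximum of $\ell$ is therefore attained,
and only at interior points of $U$ that maximize
$L_n\{\theta,\lambda(\theta)\}$. At such a point
$\partial_\lambda L_n=-\Pn z_\xi=0$, and then $\partial_\theta L_n=0$ by the
chain rule. Since $\epsilon$ is arbitrary, $\wh\xi\to\xi_0$ in probability.
\end{proof}

\subsection{Integrals of random monotone functions}

\begin{lemma}\label{lem2}
For $j=0,1$, let $\wh\phi_j$ be a random monotone function of $t$, bounded by a
fixed constant. Suppose that $P(\wh\phi_j-\phi_j)^2=o_p(1)$ for a nonrandom
bounded monotone $\phi_j$. Then, for every $\gamma\in\mathbb R^3$,
\[
\sqrt n\Bigl\{\sum_{j=0}^1\int\wh\phi_j\,d(\wh F_j-F_j)
+\gamma^\top(\wh\theta-\theta_0)\Bigr\}
\stackrel{d}{\longrightarrow}N\bigl(0,V(\phi_0,\phi_1,\gamma)\bigr).
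\]
\end{lemma}

\begin{proof}
Differentiating the last identity in \eqref{key} once and twice in $\theta$
shows that, under $P$,
\begin{equation}\label{bart}
E(S\mid T)=0,\qquad -P(\partial_\theta^2\log f)=\cI .
\end{equation}
Define
\[
\psi=h+m^\top\cI^{-1}S,\qquad \chi=z+b^\top\cI^{-1}S .
\]
By \eqref{bart}, the three quantities in \eqref{V} are
\[
P\psi^2=Ph^2+m^\top\cI^{-1}m,\quad
P(\psi\chi)=P(hz)+m^\top\cI^{-1}b,\quad
P\chi^2=Pz^2+b^\top\cI^{-1}b>0 .
\]

\emph{The parameter.} Let $\lambda_n=(n_0a_0+n_1a_1)/n$ and
$\xi_n=(\theta_0,\lambda_n)$, so $\xi_n\to\xi_0$. We have
$P\nabla\log f=(PS,-Pz)=0$, and likewise $\bar P_n\nabla\log f_{\xi_n}=0$.
Lemma~\ref{lem1}, dominated convergence and Chebyshev's inequality then give
$\sqrt n\,\nabla L_n(\xi_n)=(\Gn S,-\Gn z)+o_p(1)$. Lemma~\ref{lem1}, dominated
convergence and the law of large numbers give, uniformly on the segment from
$\xi_n$ to $\wh\xi$,
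\[
\nabla^2L_n=P\nabla^2\log f+o_p(1)
=\begin{pmatrix}-\cI&-b\\-b^\top&Pz^2\end{pmatrix}+o_p(1).
\]
The limit is invertible, because the Schur complement of $-\cI$ is $P\chi^2$.
Put $u_n=\sqrt n(\wh\theta-\theta_0)$ and $v_n=\sqrt n(\wh\lambda-\lambda_n)$.
Expanding $\nabla L_n(\wh\xi)=0$ about $\xi_n$ and solving, we find
\begin{equation}\label{uv}
u_n=\cI^{-1}(\Gn S-bv_n)+o_p(1),\qquad v_n=\Gn\chi/P\chi^2+o_p(1).
\end{equation}

\emph{The integrals.} By Proposition~\ref{prop2}, and by \eqref{key} for
$(\bar P_n,\xi_n)$, we have the exact identity
\[
\sqrt n\int\wh\phi_j\,d(\wh F_j-F_j)
=\Gn(\wh\phi_jw_{j,\wh\xi})
+\sqrt n\,\bar P_n\{\wh\phi_j(w_{j,\wh\xi}-w_{j,\xi_n})\}.
\]
The first term is $\Gn(\phi_jw_j)+o_p(1)$ by E2. By Lemma~\ref{lem1} and
\eqref{alg}, the second is
$P(\phi_j\dot w_j)^\top u_n-P(\phi_jw_jz)\,v_n+o_p(1)$. Summing over $j$ and
using \eqref{uv}, we see that the statistic in the lemma equals
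\[
\Gn h+m^\top u_n-P(hz)\,v_n+o_p(1)=\Gn(\psi-\nu\chi)+o_p(1),
\qquad \nu=P(\psi\chi)/P\chi^2 .
\]

\emph{The variance.} Since $dF_k^*=\{1+(a_k-\lambda_0)z\}\,dH$, the means of
$h$, $z$ and $S$ in sample $k$ are $a_k-\lambda_0$ times $P(hz)$, $Pz^2$ and
$b$, respectively. The means of $\psi$ and $\chi$ are thus $a_k-\lambda_0$ times
$P(\psi\chi)$ and $P\chi^2$. So $\psi-\nu\chi$ has mean zero in both samples.
The central limit theorem, applied to each, gives a normal limit with variance
$P(\psi-\nu\chi)^2=V(\phi_0,\phi_1,\gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

Write $\delta_j=\wh F_j-F_j$. If $\wh t\to t>0$ in probability, then
$P(\one_{\wh t}-\one_t)^2=o_p(1)$ because $H$ is continuous. Lemma~\ref{lem2}
therefore applies to $\delta_j(\wh t)=\int\one_{\wh t}\,d\delta_j$, and in
particular $\delta_j(\wh t)=O_p(n^{-1/2})$. Also, the mean value theorem for
integrals gives a point $\bar t$ between $t$ and $\wh t$ with
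\begin{equation}\label{mvt}
F_1(\wh t)-F_1(t)=r(\bar t)\{F_0(\wh t)-F_0(t)\}.
\end{equation}
In each part below, the displayed expression has the form required by
Lemma~\ref{lem2}, up to $o_p(n^{-1/2})$.

\emph{Part (i).} Let $\wh t=\wh F_0^{-1}(1-s)$. Since $\wh F_0\to F_0$ pointwise
in probability, C3 gives $\wh t\to t_s$ in probability. The data have no ties
almost surely, so the jumps of $\wh F_0$ are at most $1/\{n(1-\wh\lambda)\}$.
Hence $F_0(\wh t)-F_0(t_s)=-\delta_0(\wh t)+O_p(n^{-1})$, and \eqref{mvt} yields
\[
\wh{\mathrm{ROC}}(s)-\mathrm{ROC}_0(s)
=r(t_s)\,\delta_0(\wh t)-\delta_1(\wh t)+o_p(n^{-1/2}).
\]

\emph{Part (ii).} Integration by parts gives, exactly,
\[
\wh{\mathrm{AUC}}-\mathrm{AUC}_0=-\int F_1\,d\delta_0+\int\wh F_0\,d\delta_1 .
\]
Here $\wh F_0$ is monotone and bounded, and $P(\wh F_0-F_0)^2=o_p(1)$ by bounded
convergence.

\emph{Part (iii).} The implicit function theorem for $g_\theta(c)=0$ gives
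\begin{equation}\label{cut}
\wh c-c_0=-\frac{\dot g(c_0)^\top(\wh\theta-\theta_0)}{\beta_0c_0^{\kk_0-1}}
+o_p(n^{-1/2})=O_p(n^{-1/2}).
\end{equation}
By \eqref{mvt},
\[
\wh J-J_0=\delta_0(\wh c)-\delta_1(\wh c)
+\{1-r(\bar t)\}\{F_0(\wh c)-F_0(c_0)\}.
\]
As $r(c_0)=1$ and $r$ is smooth, the last term is $O_p(n^{-1/2})\,o_p(1)$.

\emph{Parts (iv) and (v).} By C4, \eqref{cut} and \eqref{mvt}, we have
$F_j(\wh c)-F_j(c_0)=\gamma_0^\top(\wh\theta-\theta_0)+o_p(n^{-1/2})$ for both
$j$. Hence
\begin{align*}
\wh\eta-\eta_0&=-\delta_1(\wh c)-\gamma_0^\top(\wh\theta-\theta_0)+o_p(n^{-1/2}),\\
\wh\tau-\tau_0&=\delta_0(\wh c)+\gamma_0^\top(\wh\theta-\theta_0)+o_p(n^{-1/2}).
\end{align*}

\emph{Positivity.} By \eqref{bart}, $V\ge P(h-\nu z)^2$. If $V=0$, division by
$w_0$ shows that $\phi_0+\phi_1r$ is $H$-almost everywhere an affine function of
$r$. In (i) and (iii)--(v) this is impossible, because the function vanishes
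above the cutoff and not below it, and both sides have positive probability. In
(ii) it equals $\int_0^t\{r(t)-r(y)\}\,dF_0(y)$. Its chord slope against $r$
between $t_1<t_2$ lies in $[F_0(t_1),F_0(t_2)]$, so the slope cannot be
constant. \qed

\section{Discussion}\label{sec5}

Propositions~\ref{prop1} and~\ref{prop2} and Lemma~\ref{lem1} only establish a
nonsingular information matrix, a consistent root of the score equations and
integrable bounds on derivatives. A reader willing to assume these needs only
Lemma~\ref{lem2} and the five expansions that follow it. Every expansion has
the form $\Gn(\psi-\nu\chi)+o_p(1)$, so the limits also hold jointly.

The argument relies on $\beta_0\ne0$, without which $\kk$ is not identified, and
on known $\pi_0$ and $\pi_1$. It also uses the monotonicity of the density
ratio, and would need changes for a multivariate biomarker. We have not
addressed the validity of the bootstrap intervals and the goodness-of-fit test
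of \citet{chang}.

\end{document}
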